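# A rapidly mixing Markov chain for model search in nondecomposable graphical Gaussian models

Claude

*Autonomous unpublished manuscript*

SUMMARY

Bayesian selection of a graphical Gaussian model under the G-Wishart prior is usually carried out by a Markov chain on graphs, decomposable or not. We bound the number of steps that such a chain needs, for $p$ variables and $n$ observations. We assume that the true precision matrix has bounded eigenvalues and bounded degree, and that its nonzero entries exceed $n^{-1/2}$ by a power of $\log(np)$. The prior penalty per edge and the prior limit on the degrees must lie in specified ranges. The usual add–delete chain is supplemented by an occasional move that adds or deletes several edges at one vertex. With high probability it then mixes, from every initial graph, in $O\{p^2\log(np)\}$ steps. No further condition is needed when $p\le n$. Under a stability condition, satisfied by decomposable and lattice models, $p$ may be exponential in $n$ if the nonzero entries are bounded away from zero. Moves of bounded size do not suffice: for every $k$ there are posterior distributions satisfying our assumptions for which every reversible chain that changes at most $k$ edges per step has mixing time exponential in $n$.

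Some keywords: G-Wishart distribution; Marginal likelihood; Mixing time; Model search; Nondecomposable graphical Gaussian models; Optimal transport.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,p\}$. The graphical Gaussian model with graph $G$ consists of the centred normal distributions whose precision matrix vanishes at the missing edges of $G$ (Lauritzen, 1996). Under the conjugate G-Wishart prior (Roverato, 2002), its marginal likelihood is a ratio of two normalising constants. Atay-Kayis & Massam (2005) gave a Monte Carlo method for these constants, so that model search need not be confined to decomposable graphs as in Giudici & Green (1999). Later work developed the evaluation of the constants (Uhler et al., 2018; Mohammadi et al., 2023) and the search itself (Jones et al., 2005; Mohammadi & Wit, 2015; van den Boom et al., 2022).

All this work concerns searches that move through the space of graphs by small steps. Whether such a search reaches the posterior distribution in a reasonable number of steps is a separate question. To our knowledge, no polynomial bound on the mixing time has been published for the G-Wishart posterior on nondecomposable graphs.

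The closest results concern models whose marginal likelihood is explicit. In sparse regression, Yang et al. (2016) proved that a chain of additions, deletions and swaps mixes in polynomial time. Zhou et al. (2022) treated informed proposals by drift conditions, and Zhou & Chang (2023) treated equivalence classes of directed acyclic graphs. For undirected graphs, Lee & Cao (2021) and Niu et al. (2021) proved selection consistency within the decomposable class. Johnson et al. (2012) analysed greedy additions and deletions for the maximised Gaussian likelihood under restricted eigenvalue conditions.

We prove two theorems. Theorem 1 concerns the add–delete chain with an occasional *star move*, which adds or deletes a random set of edges at one vertex. Under Assumptions 1–3 below, this chain mixes in $O\{p^2\log(np)\}$ steps from every initial graph. Each pair of vertices therefore needs to be visited only logarithmically often. The true graph may have of order $p$ edges, with $p$ much larger than $n$. The ratios of normalising constants need only be accurate to within a factor $np$ per edge changed.

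Theorem 2 shows that the analogy with regression fails. Under the same assumptions, additions, deletions and swaps can need exponential time, and so can moves of any prescribed size.

As in the papers just cited, we show that every wrong graph can be improved by local moves. Here the marginal likelihood is an integral of dimension at least $p$, and a separate approximation for each graph would have to be accurate in all these dimensions. We instead couple the posterior distributions of the precision matrix under two graphs by optimal transport. The parameters that the graphs share then drop out of the comparison. The sampling error is controlled by a chaining argument along block Choleski decompositions.

## 2 Preliminaries: the G-Wishart distribution and two divergences

Let $L(G)$ be the space of symmetric $p\times p$ matrices that vanish at the missing edges of $G$, and let $M^+(G)$ be the cone of its positive definite elements. Write $\langle X,Y\rangle=\operatorname{tr}(XY)$. The spectral, Frobenius and entrywise $\ell_q$ norms are $\|X\|$, $\|X\|_2$ and $|X|_q$. For a set $B$ of edges, $X_B$ is obtained from $X$ by setting to zero all entries other than those of $B$, in both symmetric positions.

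We take $p\ge2$. The positive constants $c$ and $C$ may change from line to line. They depend only on $\delta$ and on the numbers $d$ and $M$ of §3.3.

For $\delta>2$ and $D$ positive definite, the G-Wishart distribution $W_G(\delta,D)$ has density
$$
I_G(\delta,D)^{-1}\det(K)^{(\delta-2)/2}\exp(-\tfrac12\langle K,D\rangle),\qquad K\in M^+(G).
$$

**Lemma 1.** *Let $K\sim W_G(\delta,D)$ and fix a vertex $i$ with neighbour set $ne(i)$. Let $x=(K_{ij})_{j\in ne(i)}$, let $K_{-i}$ be $K$ without its $i$th row and column, and put $\Omega=K_{-i}^{-1}$.*

*(a) We have $\langle K,D\rangle\sim\chi^2_{p\delta+2|E|}$ and $D_{ii}/(K^{-1})_{ii}\sim\chi^2_\delta$.*

*(b) Given $K_{-i}$, the vector $x$ is normal with precision $D_{ii}\Omega_{ne(i),ne(i)}$, and it is centred if $D=I$. If $B'$ is a set of edges at $i$, then $I_{G-B'}(\delta,D)/I_G(\delta,D)$ is the expectation of the conditional density at zero of the corresponding subvector of $x$.*

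*(c) For every $e\notin E$, $|\log\{I_{G+e}(\delta,I)/I_G(\delta,I)\}|\le C\log p$.*

*Proof.* The first statement of (a) follows by integrating along rays. For the rest of (a) and for (b), replace $K_{ii}$ by
$$
\gamma=K_{ii}-x^T\Omega_{ne(i),ne(i)}x=1/(K^{-1})_{ii}.
$$
The Jacobian is one and $\det K=\gamma\det K_{-i}$, so the density factorises as stated.

For (c), let $e=(i,j)$ and apply (b) to $G+e$. The reciprocal of the ratio is $E(2\pi\sigma^2)^{-1/2}$, where $\sigma^2$ is the conditional variance of $K_{ij}$. Since $\sigma^2\ge1/\Omega_{jj}\ge1/(K^{-1})_{jj}$, this expectation is at most $C$ by (a). Since $E\sigma^2\le E(\operatorname{tr}K)^2\le Cp^4$, it is at least $cp^{-2}$ by Jensen's inequality. □

We measure the size of a symmetric matrix $X$, with eigenvalues $\nu_i$, by
$$
\omega(X)=\sup_{\|Y\|\le1}\{\langle X,Y\rangle-\tfrac14\|Y\|_2^2\}=\sum_i h(\nu_i),
$$
where $h(x)=x^2$ for $|x|\le\frac12$ and $h(x)=|x|-\frac14$ otherwise. This convex function does not increase when $X$ is replaced by a principal submatrix or by its diagonal. It satisfies
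$$
\omega(X+X')\le2\omega(X)+2\omega(X'),\qquad \omega(X)\le\|X\|_2^2\le2(1+\|X\|)\,\omega(X),
$$
and
$$
|\langle X,Y\rangle|\le\theta\,\omega(X)+\|Y\|_2^2/\theta\qquad\text{whenever }\|Y\|\le\theta. \tag{1}
$$

Let $K$ be positive definite, and let $K^*$ have its eigenvalues in $[1/(2M),2M]$. Write $\mu_i$ for the eigenvalues of $K^{*-1}K$. By Ostrowski's theorem on congruence, the ordered numbers $\mu_i-1$ are within a factor $2M$ of the ordered eigenvalues of $K-K^*$. Hence the symmetrised divergence
$$
j(K,K^*)=\langle K^{-1}-K^{*-1},K^*-K\rangle=\sum_i(\mu_i-1)^2/\mu_i
$$
satisfies
$$
j(K,K^*)\ge c\,\omega(K-K^*),\qquad j(K,K^*)\ge c\operatorname{tr}\{(K-K^*)K^{-1}(K-K^*)\}. \tag{2}
$$
If in addition $K\succeq K^*/3$, then
$$
c\,\omega(K-K^*)\le\sum_i(\mu_i-1-\log\mu_i)\le C\,\omega(K-K^*). \tag{3}
$$
The middle term is twice the Kullback–Leibler divergence of $N(0,K^{*-1})$ relative to $N(0,K^{-1})$.

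## 3 The posterior distribution of G and the chain

### 3.1 The posterior distribution

Let $Z=(Z^{(1)},\dots,Z^{(n)})$ be a sample from $N_p(0,\Sigma_0)$. Put $K_0=\Sigma_0^{-1}$, and let $G_0=(V,E_0)$ be the graph of its nonzero entries. Given $G$, the prior for $K$ is $W_G(\delta,I)$, with $\delta>2$ fixed.

Let $\mathcal G$ be the set of all graphs on $V$ with maximum degree at most $\bar d$, where $\bar d\le p-1$. The prior on $\mathcal G$ is proportional to $e^{-\lambda|E|}$. Put
$$
U=\sum_iZ^{(i)}Z^{(i)T},\quad S=U/n,\quad N=n+\delta-2,\quad \tilde S=(I+U)/N,\quad W=S-\Sigma_0,
$$
and
$$
F(K)=\tfrac N2(\log\det K-\langle K,\tilde S\rangle),\qquad I_G^*=I_G(\delta+n,I+U)=\int_{M^+(G)}e^{F(K)}\,dK .
$$
The posterior distribution of $K$ given $G$ is $\mu_G=W_G(\delta+n,I+U)$, and that of $G$ is
$$
\pi(G\mid Z)\propto e^{-\lambda|E|}\,I_G^*/I_G(\delta,I),\qquad G\in\mathcal G .
$$

### 3.2 The algorithm

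One iteration from the graph $G$ is as follows. To *flip* a pair of vertices is to add the edge if it is absent and to delete it if it is present.

Step 1. With probability $1-1/p$, choose a pair of vertices uniformly and propose to flip it.

Step 2. Otherwise, make a star move. Choose a vertex $i$ uniformly. Let $\mathcal N$ be either the set of edges at $i$ or the set of missing edges at $i$, with equal probabilities. Draw $k$ uniformly from $\{0,\dots,|\mathcal N|\}$, and propose to flip a uniformly chosen subset of $\mathcal N$ of size $k$.

Step 3. Reject the proposal $G'$ if $G'\notin\mathcal G$. Otherwise accept it with probability $\min\{1,r\,\pi(G'\mid Z)/\pi(G\mid Z)\}$. After Step 1, $r=1$. After Step 2, $r$ is the probability of proposing the reverse star move at $i$, divided by that of the move proposed.

The chain is reversible with respect to $\pi(\cdot\mid Z)$. If a proposal flips $k\ge1$ pairs, then $|\log r|\le2k\log p$. Any given pair is included in the proposal with probability at most $4/p^2$.

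The *mixing time* of a chain is the least $t$ such that, from every initial graph, its law at time $t$ is within $1/4$ of $\pi(\cdot\mid Z)$ in total variation.

### 3.3 The assumptions

Write $\ell=\log(np)$. Let $P$ be the orthogonal projection onto $L(G_0)$. Let $HX=P(\Sigma_0X\Sigma_0)$ be the information operator on $L(G_0)$.

**Assumption 1.** The eigenvalues of $K_0$ lie in $[1/M,M]$, the degrees of $G_0$ are at most $d$, and $|(K_0)_e|\ge\kappa$ for every $e\in E_0$, where $0<\kappa\le1$.

**Assumption 2.** For some $q\in[2,\infty]$, $|H^{-1}X|_q\le M^2|X|_q$ for every $X\in L(G_0)$.

**Assumption 3.** With $\Lambda=\ell\min(\ell^3,\bar d)+p^{2/q}\ell^2/n$,
$$
C_0\Lambda\le\lambda\le\frac{n\kappa^2}{C_0},\qquad \min\Big(p-1,\frac{C_0n}{\lambda}\Big)\le\bar d\le\frac n{C_0\Lambda}.
$$

The constant $C_0$ is large and depends only on $\delta$, $d$ and $M$. It is chosen after all the other constants. Assumption 3 implies that $G_0\in\mathcal G$ and $n\ge C_0^2\ell$. When $\bar d=p-1$, the search is over all graphs.

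Assumption 2 is weak when $q=2$, as the following proposition shows. Its proof is in §7.

**Proposition 1.** *Under Assumption 1, Assumption 2 always holds with $q=2$. It holds with $q=\infty$, after $M$ is enlarged independently of $p$, if $G_0$ is decomposable. The same is true if every ball of radius $s$ in $G_0$ has at most $a(1+s)^a$ vertices for a fixed $a$.*

## 4 The mixing time

### 4.1 The method

Throughout §4, Assumptions 1–3 are in force. Put
$$
\eta=(\ell/n)^{1/2},\qquad\varepsilon=(\Lambda/n)^{1/2}.
$$
Then $\eta\le\varepsilon$, and both $\varepsilon/\kappa$ and $\bar d\varepsilon^2$ are as small as we wish when $C_0$ is large.

For $G\in\mathcal G$, let $A=E_0\setminus E$ be the set of omitted true edges and $B=E\setminus E_0$ the set of false edges. Let $V_B$ be the set of endpoints of $B$. Define
$$
\rho_e^2=E_{\mu_G}\{(K^{-1}-\tilde S)_e^2\},\qquad\rho^2=\sum_{e\in A}\rho_e^2,\qquad Q(G)=n\rho^2+\lambda|B|. \tag{4}
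$$
The proof has four steps.

Step 1. Locate the posterior distribution of $K$ under $G_0$, and bound the sampling error uniformly over $\mathcal G$; see Lemmas 2 and 3.

Step 2. Couple the posterior distributions under $G$ and $G_0$, and bound their divergence in terms of $\rho^2$ and $|B|$; see Lemma 4.

Step 3. Bound the changes in $\log I_G^*$ caused by adding a true edge and by deleting false edges at one vertex; see Lemma 5.

Step 4. Show that the log posterior deficit of $G$ is at most $CQ(G)$, while an iteration reduces a closely related potential by $cQ(G)/p^2$ on average.

### 4.2 The sampling error

For a fixed symmetric $X$ and $u>0$, the standard bound for Gaussian quadratic forms (Laurent & Massart, 2000, Lemma 1) gives
$$
\operatorname{pr}\big[\,|\langle X,W\rangle|>C\{\|X\|_2(u/n)^{1/2}+\|X\|u/n\}\big]\le Ce^{-u}. \tag{5}
$$
The operator $H^{-1}$ has norm at most $M^2$ for $\|\cdot\|_2$. Therefore, with probability at least $1-1/(2np)$,
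$$
|W|_\infty\le C\eta,\qquad|H^{-1}PW|_\infty\le C\eta. \tag{6}
$$
We assume (6) from now on. It implies $|\tilde S|_\infty\le2M$ and $|\tilde S-S|_\infty\le C/n$.

It is convenient to compare $\mu_G$ with a strongly log-concave version of $\mu_{G_0}$. Let $\varphi$ be the twice continuously differentiable function that equals $-\log x$ on $[1/(2M),2M]$ and is quadratic on each side of this interval. Let $\mu^*$ be the distribution on $L(G_0)$ with density proportional to
$$
\exp[-\tfrac N2\{\operatorname{tr}\varphi(K)+\langle K,\tilde S\rangle\}].
$$

**Lemma 2.** *There is a constant $C_1$, depending only on $\delta,d,M$, such that the set $\mathcal R=\{K\in L(G_0):\|K-K_0\|\le C_1\varepsilon\}$ satisfies $\mu^*(\mathcal R)\ge1-(np)^{-101}$. Under $\mu^*$, every fixed moment of $\|K\|$ is bounded.*

The proof is in §7. We may assume that $(C_1+1)\varepsilon\le\min\{\kappa/2,1/(2M)\}$. In particular, $-\varphi'(K)=K^{-1}$ on $\mathcal R$.

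The next lemma is needed for degrees up to nearly $n$, where $\|W_B\|$ need not be small. Its column selection is the Nyström sampling argument; see Musco & Musco (2017).

**Lemma 3.** *Fix $\theta\in(0,1)$ and let $C_0$ be large enough. With probability at least $1-1/(np)$, (6) holds and*
$$
|\langle K^{*-1}-\tilde S,K_B\rangle|\le\theta\,\omega(K-K^*)+C_\theta\,\varepsilon^2|B| \tag{7}
$$
*for all $G\in\mathcal G$, all $K\in M^+(G)$ with $\|K\|\le(np)^3$, and all $K^*\in\mathcal R$.*

*Proof.* It suffices to obtain $C\theta$ in place of $\theta$, and we may suppose that $B\neq\emptyset$. Write $K^{*-1}-\tilde S=Y-W$, where
$$
Y=(K^{*-1}-\Sigma_0)-(\tilde S-S).
$$
The first term of $Y$ has spectral norm at most $C\varepsilon$, and the second has entries of order $1/n$. Thus $\|Y_B\|_2^2\le C\varepsilon^2|B|$. Bounding the spectral norm by the largest absolute row sum gives
$$
\|Y_B\|\le C(\bar d^{1/2}\varepsilon+\bar d/n)\le\theta .
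$$
Since $K_B=(K-K^*)_B$, inequality (1) disposes of $Y$.

If $\bar d\le\ell^3$, the same argument disposes of $W$, because $\|W_B\|\le C\bar d\eta\le C\bar d^{1/2}\varepsilon$. We may therefore suppose that $\varepsilon^2\ge\ell^4/n$.

*Reduction to a finite set.* Restrict all matrices to $V_B\times V_B$, and write $K^\circ$ for the restriction of $K_0$. The *pattern* consists of the diagonal and the edges of $G\cup G_0$ inside $V_B$. Let $m_i$ be the number of its positions in row $i$, so that
$$
1\le m_i\le\bar d+d+1,\qquad\sum_im_i\le C|B|.
$$
Let $K'$ be $(K+K^\circ)/2$ with its entries rounded to the nearest multiple of $(np)^{-3}$. Then $K'\succeq K^\circ/3$. The restriction of $K^*-K_0$ has squared Frobenius norm at most $C\varepsilon^2|B|$, so
$$
w:=\omega(K'-K^\circ)\le C\omega(K-K^*)+C\varepsilon^2|B| .
$$
Up to the rounding error, $2(K'-K^\circ)$ is $K_B$ plus a matrix supported on the diagonal and $E_0$. The part of $W$ at these latter positions has spectral norm at most $C\eta$ and squared Frobenius norm at most $C\eta^2|B|$, so it is handled by (1). It remains to prove that
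$$
|\langle W,K'-K^\circ\rangle|\le C\theta w+C_\theta\varepsilon^2|B|. \tag{8}
$$

*Choice of columns.* For $\Gamma\subset V_B$, let
$$
K'/\Gamma=K'-K'_{\cdot\Gamma}(K'_{\Gamma\Gamma})^{-1}K'_{\Gamma\cdot}
$$
be the Schur complement, bordered with zeros. We claim that for every $s\ge1$ there is a set $\Gamma$ such that
$$
\|K'/\Gamma\|\le s,\qquad\sum_{i\in\Gamma}m_i\le C\ell(|B|+\bar dw)/s. \tag{9}
$$
Put $v_i=(K'+sI)^{-1/2}K'^{1/2}e_i$, where $e_i$ is a coordinate vector. Then $\sum_iv_iv_i^T\preceq I$ and $v_i^Tv_i\le K'_{ii}/s$. Include each $i$ in $\Gamma$ independently, with probability $p_i=\min(1,C\ell K'_{ii}/s)$.

The centred matrices $(1_{i\in\Gamma}/p_i-1)v_iv_i^T$ have norm at most $1/(C\ell)$, and so does the sum of their variances. By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4), their sum has norm at most $1/2$ with probability at least $3/4$. In that case
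$$
\sum_{i\in\Gamma}p_i^{-1}K'^{1/2}e_ie_i^TK'^{1/2}\succeq\tfrac12(K'-sI).
$$
Let $\Pi$ project onto the orthogonal complement of the vectors $K'^{1/2}e_i$, $i\in\Gamma$. The last inequality gives $\|\Pi K'\Pi\|\le s$. Since $K'/\Gamma=K'^{1/2}\Pi K'^{1/2}$, the first part of (9) follows. The second holds with probability at least $1/2$, by Markov's inequality and
$$
\sum_im_iK'_{ii}\le\sum_im_i\{M+\tfrac14+h(K'_{ii}-K^\circ_{ii})\}\le C(|B|+\bar dw).
$$

*Chaining.* Choose sets $\Gamma_0,\dots,\Gamma_T$ satisfying (9) with $s=1,2,\dots,2^T$. We can take $\Gamma_0=V_B$, $\Gamma_T=\emptyset$ and $T\le C\ell$. Put
$$
X_t=K'/\Gamma_t-K^\circ/\Gamma_t,
$$
so that $X_0=0$, $X_T=K'-K^\circ$ and $\|X_t\|\le C2^t$.

The two Schur complements are the precision matrices of marginal distributions, and $K'/\Gamma_t\succeq(K^\circ/\Gamma_t)/3$. Marginalisation decreases the Kullback–Leibler divergence, so (3) gives $\omega(X_t)\le Cw$. Hence $\|X_t\|_2^2\le C2^tw$.

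The increment $X_t-X_{t-1}$, bordered with zeros to order $p$, is determined by the two index sets and by the rows of $K'$ and $K^\circ$ that they index. If these rows contain $m$ positions of the pattern, there are at most $\exp(C\ell m)$ possible increments, whatever $G$, $K$ and $t$ may be. If $m=0$, the increment is zero.

Apply (5) to all these matrices, with $u$ a sufficiently large multiple of $\ell m$, and sum over $m\ge1$. Outside an event of probability $1/(2np)$, every increment then satisfies
$$
|\langle W,X_t-X_{t-1}\rangle|\le C\{(wb)^{1/2}+b\},\qquad b=\ell^2(|B|+\bar dw)/n,
$$
because $m\le C\ell(|B|+\bar dw)2^{-t}$. Summing over $t$ bounds the left side of (8) by
$$
C\ell\{(wb)^{1/2}+b\}\le\theta w+C_\theta\,\ell^4(|B|+\bar dw)/n .
$$
Since $\ell^4/n\le\varepsilon^2$ and $\bar d\varepsilon^2\le1/C_0$, this proves (8). □

For the rest of §4 the data are fixed in the event of Lemma 3, with $\theta$ sufficiently small in terms of $M$.

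### 4.3 Coupling two posterior distributions

We use the following form of the displacement convexity of entropy (Ambrosio et al., 2008, §10.1.1 and Theorem 10.4.6). Let $f$ and $g$ be densities on a Euclidean space, with integrable weak gradients, finite second moments and finite Fisher information. If $(y,y^*)$ is their optimal coupling for the quadratic cost, then
$$
E\langle\nabla\log f(y)-\nabla\log g(y^*),\,y-y^*\rangle\ge0. \tag{10}
$$

Take $K\sim\mu_G$ and $K^*\sim\mu^*$. Write $K=y+K_B$ and $K^*=y^*+K_A^*$, with $y,y^*\in L(G\cap G_0)$. Couple $y$ and $y^*$ optimally. Then draw $K$ and $K^*$ independently from their conditional distributions given $y$ and $y^*$, respectively. Let
$$
\mathcal A=\{K^*\in\mathcal R,\ \|K\|\le(np)^3\},\qquad J=E\{j(K,K^*);\mathcal A\}.
$$

Since $I+U\succeq I$, Lemmas 1(a) and 2 give $\operatorname{pr}(\mathcal A^c)\le(np)^{-100}$. They also show that each integrand used below has second moment at most $(np)^{60}$. By the Cauchy–Schwarz inequality, $\mathcal A^c$ contributes at most $(np)^{-20}$ to each such expectation.

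**Lemma 4.** *If $G\ne G_0$, then*
$$
c\kappa^2|A|\le c\|(K_0)_A\|_2^2\le J\le C(\rho^2+\varepsilon^2|B|). \tag{11}
$$
*Moreover, $\mu_{G_0}\{\|K-K_0\|\le(C_1+1)\varepsilon\}\ge1/2$.*

*Proof.* Put $R=K^{-1}-\tilde S$ and $R^*=-\varphi'(K^*)-\tilde S$. The gradients of the log densities of $K$ and $K^*$ are the projections of $NR/2$ and $NR^*/2$ onto $L(G)$ and $L(G_0)$. Both densities are continuously differentiable, that of $K$ being extended by zero, and both have finite Fisher information.

The score of a marginal density is the conditional expectation of the corresponding part of the full score. Hence (10) gives $E\langle R-R^*,y^*-y\rangle\le0$. Integration by parts gives
$$
E\langle R,K_B\rangle=-2|B|/N,\qquad E\langle R^*,K_A^*\rangle=-2|A|/N .
$$
Since $K^*-K=(y^*-y)+K_A^*-K_B$, we obtain
$$
E\langle R-R^*,K^*-K\rangle\le E\langle R,K_A^*\rangle+E\langle R^*,K_B\rangle+2(|A|+|B|)/N. \tag{12}
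$$
On $\mathcal A$, the integrand on the left is $j(K,K^*)$.

On $\mathcal A$ we also have $\|K_A^*\|\le C$. Taking $Y=-cK_A^*$ in the definition of $\omega$ and using (2) gives
$$
j(K,K^*)\ge c\|K_A^*\|_2^2\ge c\|(K_0)_A\|_2^2 .
$$
This proves the lower bounds in (11). It also bounds the contribution of $\mathcal A$ to the first term on the right of (12) by $C\rho J^{1/2}$. By (7) and (2), its contribution to the second term is at most $J/4+C\varepsilon^2|B|$. Therefore
$$
J\le C\rho^2+C\varepsilon^2|B|+C|A|/n+C(np)^{-20}. \tag{13}
$$
Since $n\kappa^2$ is large, the term $C|A|/n$ is absorbed by $J$. If $G\ne G_0$, the last term is absorbed by $J$ or by $\varepsilon^2|B|$. This proves (11).

If $G=G_0$, then (13) reads $J\le C(np)^{-20}$. By (2) and Markov's inequality, $\|K-K^*\|\le\varepsilon$ with probability at least $3/4$. The last assertion now follows from Lemma 2. □

### 4.4 The effect of one move

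**Lemma 5.** *Let $G\in\mathcal G$ with $G\ne G_0$.*

*(a) For $e\in A$, we have $\rho_e^2\le C$ and $\log(I_{G+e}^*/I_G^*)\ge cn\rho_e^2-C\ell$.*

*(b) There are numbers $\gamma_i\ge0$, $i\in V_B$, with $\sum_i\gamma_i\le Cn(\rho^2+\varepsilon^2|B|)$, such that*
$$
\log(I_G^*/I_{G-B'}^*)\le\gamma_i+C\ell|B'|
$$
*for every set $B'$ of false edges at $i$.*

*(c) We have $\log(I_{G_0}^*/I_G^*)\le Cn(\rho^2+\varepsilon^2|B|)+\log2$.*

*Proof.* (a) Let $e=(i,j)$ and $\Sigma=K^{-1}$. By Lemma 1(a), $\Sigma_{ii}$ and $\Sigma_{jj}$ have bounded fourth moments, so $\rho_e^2\le C$. The event $\mathcal H$ that both are at most $4M$ has probability at least $1-e^{-cn}$.

On $\mathcal H$ and for $|u|\le c$, the matrix $K_u=K+u(e_ie_j^T+e_je_i^T)$ is positive definite, and
$$
F(K_u)-F(K)=\tfrac N2\big[\log\{(1+u\Sigma_{ij})^2-u^2\Sigma_{ii}\Sigma_{jj}\}-2u\tilde S_e\big]\ge NuR_e-CNu^2 .
$$
Integrate over an interval of length $1/n$ centred at a small multiple of $R_e$. This gives
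$$
I_{G+e}^*/I_G^*\ge(c/n)\,E\{\exp(cnR_e^2);\mathcal H\}.
$$
Since $E(R_e^2;\mathcal H^c)\le1/n$, Jensen's inequality proves (a).

(b) Use the notation of Lemma 1. Let $x_0$ be the vector of entries $(K_0)_{ij}$, $j\in ne(i)$. It vanishes at the false edges. Given $K_{-i}$, let $m$ and $\Theta=N\tilde S_{ii}\Omega_{ne(i),ne(i)}$ be the mean and precision of $x$. Let $\Xi$ be the conditional covariance matrix of the subvector indexed by $B'$.

The quadratic form $m_{B'}^T\Xi^{-1}m_{B'}$ is the minimum of $v^T\Theta v$ over all $v$ with $v_{B'}=m_{B'}$. It is therefore at most $(m-x_0)^T\Theta(m-x_0)$. Hadamard's and Jensen's inequalities give
$$
E\log\det\Xi\le|B'|\log E\|K\|^2\le C\ell|B'| .
$$
By Lemma 1(b) and Jensen's inequality, the asserted bound holds with
$$
\gamma_i=\tfrac12N\tilde S_{ii}\,E\{(x-x_0)^T\Omega_{ne(i),ne(i)}(x-x_0)\}.
$$

To sum these numbers, border $\Omega$ and $x-x_0$ with zeros. Then $\Omega\preceq K^{-1}$ and $\Omega e_i=0$. Apart from its $i$th coordinate, $x-x_0$ equals $(K-K^*)e_i+z_i$, where $z_i$ is supported on the neighbours of $i$ in $G_0$. Its $j$th coordinate is $(K^*-K_0)_{ij}$ if $(i,j)\in E$, and $K^*_{ij}$ if $(i,j)\in A$. Thus, on $\mathcal A$,
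$$
z_i^Tz_i\le C\varepsilon^2+C\sum_{e\in A,\ e\ni i}(K_0)_e^2 .
$$
The vector $z_i$ has at most $d$ nonzero coordinates, and $E(K^{-1})_{jj}\le C$. Hence $E(z_i^TK^{-1}z_i;\mathcal A)$ obeys a bound of the same form.

Now sum over $i\in V_B$, using the second inequality in (2) for the terms $(K-K^*)e_i$. We get
$$
\sum_i\gamma_i\le Cn\{J+\varepsilon^2|B|+\|(K_0)_A\|_2^2\},
$$
and (11) completes the proof of (b).

(c) By Lemma 4, $I_{G_0}^*$ is at most twice the integral of $e^F$ over $\{K\in L(G_0):\|K-K_0\|\le(C_1+1)\varepsilon\}$. To such a $K$ add
$$
\sum_{e=(i,j)\in B}u_e(e_i+e_j)(e_i+e_j)^T,\qquad0\le u_e\le1/n .
$$
The determinant does not decrease, so $F$ decreases by at most $C|B|$. The entries in $A$ are unchanged, and the linear map from $(K,u)$ to the resulting matrix has Jacobian one. Consequently
$$
I_{G_0}^*\le2(Cn)^{|B|}\int f(z)\,dz,\qquad f(z)=\int_{L(G)}e^{F(K+z)}\,dK .
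$$
Here $e^F$ is zero outside the positive definite cone. The variable $z$ ranges over the matrices supported on $A$ with $|z_e-(K_0)_e|\le\kappa/2$, a set of volume at most one.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence
$$
\log f(z)\le\log I_G^*+\tfrac N2\langle E_{\mu_G}R,z\rangle\le\log I_G^*+Cn\rho\|(K_0)_A\|_2 .
$$
Now use (11) and $\ell\le n\varepsilon^2$. □

### 4.5 The main result

**Theorem 1.** *Fix $\delta>2$, $d$ and $M$. There are constants $C_0$ and $C$ such that, under Assumptions 1–3, the following holds with probability at least $1-1/(np)$ over the data. Let $G^{(t)}$ be the chain of §3.2, started at any graph in $\mathcal G$. For every $t\ge Cp^2\log(np)$,*
$$
\operatorname{pr}(G^{(t)}\ne G_0\mid Z)\le(np)^{-2},\qquad\big\|\operatorname{law}(G^{(t)}\mid Z)-\pi(\cdot\mid Z)\big\|_{TV}\le\frac1{np}. \tag{14}
$$
*The same bounds hold if the ratio in Step 3 is computed with an arbitrary error, within a factor $(np)^k$ when the proposal flips $k$ pairs.*

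*Proof.* Define
$$
\Phi(G)=\log\frac{\pi(G_0\mid Z)}{\pi(G\mid Z)},\qquad\Psi(G)=\Phi(G)-13\ell(|A|+|B|).
$$
By (11) and Assumption 3,
$$
\lambda|A|\le\frac{C\lambda}{n\kappa^2}(n\rho^2+\Lambda|B|)\le\frac C{C_0}\,Q(G). \tag{15}
$$
In particular, $\lambda(|A|+|B|)\le2Q(G)$. Lemmas 1(c) and 5(c) then give
$$
\Psi(G)\le\Phi(G)\le CQ(G)\le Cnp^2. \tag{16}
$$

*The effect of a proposal.* Consider a proposal in $\mathcal G$ that flips $k\ge1$ pairs, of which $k'$ belong to $A\cup B$. Let $\Delta\Phi$ and $\Delta\Psi$ be the proposed changes, and let $\alpha$ be the acceptance probability. Allowing for the error in Step 3, we have $\alpha\le\exp(-\Delta\Phi+3k\ell)$, and $\alpha=1$ if $\Delta\Phi\le-3k\ell$.

Write $\Delta\Psi=u+26\ell k'$, where $u=\Delta\Phi-13k\ell$. If $u>0$, then $\alpha u\le ue^{-u}e^{-10k\ell}\le(np)^{-10}$. In all cases, therefore,
$$
\alpha\,\Delta\Psi\le(np)^{-10}+26\ell k'-g,\qquad g=(-\Delta\Phi-3k\ell)_+ . \tag{17}
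$$
Set $g=0$ for empty proposals and for those that leave $\mathcal G$. Averaging over the proposal, we have $Ek'\le4(|A|+|B|)/p^2$. We now bound $Eg$ from below when $G\ne G_0$.

*Additions.* Call $e\in A$ *blocked* if $G+e\notin\mathcal G$. No edge is blocked when $\bar d=p-1$. Otherwise $\bar d\ge C_0n/\lambda\ge2d$, and a blocked edge has an endpoint with at least $\bar d/2$ false edges. Hence at most $4d|B|/\bar d$ edges are blocked. By Lemma 5(a), their total contribution to $n\rho^2$ is at most $C\lambda|B|/C_0$.

Each unblocked $e\in A$ is proposed in Step 1 with probability $2/p^2$. By Lemmas 1(c) and 5(a), it gives $g\ge cn\rho_e^2-2\lambda$. Together with (15), this shows that
$$
p^2Eg\ge cn\rho^2-\frac C{C_0}\,Q(G). \tag{18}
$$

*Deletions.* A star deletion at $i\in V_B$ is proposed with probability $1/(2p^2)$. Its random subset can be generated by ordering the edges at $i$, together with one marker, uniformly at random, and taking the edges that precede the marker.

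Suppose that $G$ has $d'\le d$ true edges and $b_i$ false edges at $i$. A given false edge precedes the marker, and all the true edges follow it, with probability $1/\{(d'+1)(d'+2)\}$. When the subset $B'$ contains no true edge, Lemmas 1(c) and 5(b) give $g\ge\lambda|B'|/2-\gamma_i$. The conditional expectation of $g$ is therefore at least $c\lambda b_i-\gamma_i$. Summing over $i$, and using $n\varepsilon^2\le\lambda/C_0$, gives
$$
p^2Eg\ge c\lambda|B|-Cn\rho^2. \tag{19}
$$

*The drift.* Add a sufficiently small fixed multiple of (19) to (18). For $C_0$ large, this yields $p^2Eg\ge cQ(G)$. Since $\ell(|A|+|B|)\le2Q(G)/C_0$ and $Q(G)\ge\lambda/2$, inequality (17) gives
$$
E\{\Psi(G^{(t+1)})-\Psi(G^{(t)})\mid G^{(t)}=G\}\le-cQ(G)/p^2\qquad(G\ne G_0). \tag{20}
$$
At $G=G_0$, the left side is at most $(np)^{-10}$, by (17).

By (20), for every $G\ne G_0$ there is a graph in $\mathcal G$ at which $\Psi$ is smaller by at least $p^{-2}$. Repeating this step must lead to $G_0$, where $\Psi=0$. Hence $\Psi\ge p^{-2}$ on $\mathcal G\setminus\{G_0\}$.

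Combining (16) and (20), we find
$$
E\Psi(G^{(t+1)})\le(1-c/p^2)\,E\Psi(G^{(t)})+(np)^{-10}.
$$
Therefore
$$
\operatorname{pr}(G^{(t)}\ne G_0\mid Z)\le p^2\{Cnp^2e^{-ct/p^2}+Cp^2(np)^{-10}\},
$$
which proves the first bound in (14). Applying that bound to the exact chain in stationarity gives $\pi(G_0\mid Z)\ge1-(np)^{-2}$. The second bound follows. □

The order of the bound is exact for this chain when $n$ is at most a power of $p$. To see this, start from $G_0$ with $\lfloor p/2\rfloor$ disjoint pairs flipped. Say that an iteration *visits* a pair if it chooses the pair in Step 1 or one of its endpoints in Step 2. Each of the flipped pairs is visited with probability $4/p^2$, independently of the state, and no iteration visits two of them. By the coupon collector argument, one of them is still unvisited after $p^2(\log p)/8$ iterations, with probability tending to one as $p\to\infty$.

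## 5 Chains that change a bounded number of edges

In regression, a swap overcomes the limit on the model size, because a full model contains a variable that is cheap to delete. A graph at the degree limit need not contain such an edge. In the following example, a single large eigenvalue of the fitted precision matrix makes every false edge expensive to delete.

**Theorem 2.** *For every integer $k\ge1$ there are $d$, $M$ and $\kappa$, and arbitrarily large integers $\bar d$, with the following property. For each multiple $p$ of $\bar d+2$ there is a matrix $K_0$ satisfying Assumption 1 such that, if*
$$
n\to\infty,\qquad\log p=o(n),\qquad0\le\lambda\le n/(100k),
$$
*with $\bar d$ fixed, then the following holds with probability tending to one. Every Markov chain on $\mathcal G$ that is reversible with respect to $\pi(\cdot\mid Z)$ and flips at most $k$ pairs per step has mixing time at least $e^{n/30}$.*

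*Proof.* *The model.* Choose $r$ such that $r-1$ is a prime congruent to $1$ modulo $4$ and
$$
M:=1+r^{1/2}/4\ge1000k .
$$
Lubotzky et al. (1988) construct arbitrarily large $r$-regular Cayley graphs whose adjacency eigenvalues, apart from the simple eigenvalue $r$, have modulus at most $2r^{1/2}$. Let $\mathsf A$ be the adjacency matrix of such a graph, on $m>r+2$ vertices. Put
$$
K_+=20I,\qquad K_-=I+\mathsf A/(4r^{1/2}).
$$
The matrix $K_-$ has eigenvalue $M$ on the constant vector, and its other eigenvalues lie in $[1/2,3/2]$.

A *block* consists of $2m$ variables $Z_{v1},Z_{v2}$, indexed by the vertices $v$ of this graph. The vectors $(Z_{v1}+Z_{v2})/\sqrt2$ and $(Z_{v1}-Z_{v2})/\sqrt2$ are independent, with precision matrices $K_+$ and $K_-$. We call these the plus and minus coordinates.

Let $K_0$ consist of $p/(2m)$ independent blocks, and put $\bar d=2m-2$. Assumption 1 holds with $d=2r+1$ and $\kappa=1/(8r^{1/2})$. In particular, each pair $(v1,v2)$ is a true edge. Let $G^\dagger$ contain all edges within blocks except these pairs. Every vertex of $G^\dagger$ has degree $\bar d$.

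*The best fit under $G^\dagger$.* For a graph $G$, define
$$
\mathcal L(G)=\min_{K\in M^+(G)}(\langle K,\Sigma_0\rangle-\log\det K).
$$
Suppose that a positive definite $\Sigma$ agrees with $\Sigma_0$ on the diagonal and on the edges of $G$. Then
$$
\mathcal L(G)\ge p+\log\det\Sigma, \tag{21}
$$
with equality if $\Sigma^{-1}\in M^+(G)$.

Add $x$ to each covariance $(v1,v2)$ of $\Sigma_0$, and call the result $\Sigma^\dagger$. In the plus and minus coordinates, a block of $\Sigma^\dagger$ is
$$
(1/20+x)I\ \oplus\ (K_-^{-1}-xI).
$$
The matrix $T_x=(K_-^{-1}-xI)^{-1}$ has constant diagonal, by vertex transitivity. This diagonal equals $1$ at $x=0$ and tends to infinity as $x\uparrow1/M$. Choose $x\in(0,1/M)$ so that it equals $1/(1/20+x)$, a number between $19$ and $20$. The inverse of $\Sigma^\dagger$ then vanishes at the pairs $(v1,v2)$, so equality holds in (21) for $G^\dagger$.

On the orthogonal complement of the constant vector, the eigenvalues of $T_x$ lie in $(0,2)$. Thus $T_x$ is a constant matrix plus a positive semidefinite matrix of norm at most $2$. It follows that all its entries lie between $15$ and $20$.

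*Nearby graphs fit worse.* Let $G'\in\mathcal G$ differ from $G^\dagger$ in at least one and at most $k$ pairs. Since every vertex is at the degree limit, $G'$ omits some edge $e=(i,j)$ of $G^\dagger$.

In $\Sigma^\dagger$, restore the true covariance at each pair $(v1,v2)$ that $G'$ adds. Call the result $\Sigma'$, and put $K'=\Sigma'^{-1}$. The covariances between blocks are already correct, so $\Sigma'$ agrees with $\Sigma_0$ on the diagonal and the edges of $G'$. The minus part has increased, and at most $k$ diagonal entries of the plus part have decreased by $x$. Hence
$$
\log\det\Sigma'\ge\log\det\Sigma^\dagger-k\log(1+20x)\ge\log\det\Sigma^\dagger-0.02 .
$$
By the Woodbury formula, the entries of $T_x$ change by at most $400kx\le0.4$, and its diagonal does not increase. The plus part remains diagonal. In the original coordinates, therefore, $|K'_{ij}|\ge7$ and $K'_{ii},K'_{jj}\le20$.

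The entry $\Sigma'_{ij}$ is unconstrained under $G'$. Maximising over it increases the log determinant by
$$
-\log\{1-K_{ij}'^2/(K'_{ii}K'_{jj})\}\ge49/400 .
$$
By (21), $\mathcal L(G')\ge\mathcal L(G^\dagger)+0.1$.

*The posterior distribution.* The graphs $G'$ and $G^\dagger$ differ on at most $2k$ blocks, and marginal likelihoods factorise over connected components. Up to relabelling, only finitely many integrals of fixed dimension enter their ratio. Moreover, $|\tilde S-\Sigma_0|_\infty\to0$ in probability, by (5). Laplace's principle therefore gives, uniformly in $G'$,
$$
\log\frac{\pi(G'\mid Z)}{\pi(G^\dagger\mid Z)}\le-\frac n{20}+k\lambda+o_p(n)\le-\frac n{25}+o_p(n).
$$
By reversibility, the probability of moving from $G^\dagger$ to $G'$ is at most this posterior ratio. There are at most $p^{2k}=e^{o(n)}$ such graphs. With probability tending to one, a chain started at $G^\dagger$ therefore stays there for $e^{n/30}$ steps.

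Finally, replacing one block of $G^\dagger$ by the true graph strictly decreases both $\mathcal L$ and the number of edges. Hence $\pi(G^\dagger\mid Z)\to0$ in probability, and the chain has not mixed. □

The two theorems can be applied to the same posterior distribution. Take $\lambda=cn$ with $c$ small, then take $\bar d\ge C_0/c$ in Theorem 2, and let $p\le n$. For large $n$, Assumptions 1–3 hold with $q=2$. The chain of §3.2 then mixes in $O(p^2\log n)$ steps, while every reversible chain with moves of size at most $k$, whether its proposals are informed or not, needs $e^{n/30}$ steps.

## 6 Applications to high-dimensional data analysis

By Proposition 1, Theorem 1 covers the following cases, with $d$ and $M$ fixed.

(i) Let $p\le n$ and $\kappa^2\ge C\ell^4/n$. One may take $\lambda$ of order $\ell^4$ and $\bar d$ of order $\min(p,n/\ell^4)$. No condition beyond Assumption 1 is placed on $K_0$. If $p\le cn/\ell^4$, the search is over all graphs.

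(ii) Let $\kappa$ be fixed and $p\le cn^2/\ell^2$. One may take $\lambda$ proportional to $n$ and $\bar d$ a large constant. Again Assumption 1 suffices.

(iii) Let Assumption 2 hold with $q=\infty$, as it does for decomposable and lattice models. The choices in (i) are then available for every $p$ such that $\kappa^2\ge C\ell^4/n$. If $\kappa$ is fixed, the choices in (ii) are available as soon as $n\ge C\log p$.

Theorem 1 counts iterations. Each iteration needs a ratio of normalising constants, but only to within a power of $np$. We have not analysed the cost of attaining this accuracy by any particular Monte Carlo method.

As in Yang et al. (2016), our assumptions make the posterior distribution concentrate on the true model. The theorem does not cover data with many edges near the limit of detection. We do not claim that the power $\ell^4$ is optimal. Theorem 2 concerns the worst initial graph in a space with a degree limit, and it leaves open the behaviour of the plain add–delete chain started at the empty graph.

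## 7 Appendix. Proofs of Lemma 2 and Proposition 1

*Proof of Lemma 2.* The use of Brouwer's theorem below follows Ravikumar et al. (2011), who applied it to a penalised maximum likelihood estimator.

The Hessian of $\operatorname{tr}\varphi(K)$ has as its eigenvalues divided differences of $\varphi'$ (Bhatia, 1997, Theorem V.3.3), so they lie between two positive constants. The Hessian of minus the log density of $\mu^*$ is thus at least $cn$. Let $K^*\sim\mu^*$ and $\xi=K^*-EK^*$. By concentration for strongly log-concave measures (Ledoux, 2001, Ch. 2), $\langle\xi,X\rangle$ is sub-Gaussian with variance parameter $C\|X\|_2^2/n$. Since $\xi$ has at most $d+1$ nonzero entries in each row,
$$
\operatorname{pr}(\|\xi\|>s)\le Cpe^{-cns^2},\qquad E\xi^2\preceq(C/n)I. \tag{22}
$$
It therefore suffices to prove that $\|EK^*-K_0\|\le C\varepsilon$.

Keep the law of $\xi$ fixed. The function
$$
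K\mapsto E\operatorname{tr}\varphi(K+\xi)+\langle K,\tilde S\rangle
$$
is strictly convex on $L(G_0)$. The score of $\mu^*$ has mean zero, so the unique critical point of this function is $EK^*$.

Let $\Delta\in L(G_0)$ with $\|\Delta\|\le1/(4M)$, and put $K_\Delta=K_0+\Delta$. When $\|\xi\|\le1/(4M)$,
$$
-\varphi'(K_\Delta+\xi)=K_\Delta^{-1}-K_\Delta^{-1}\xi K_\Delta^{-1}+K_\Delta^{-1}\xi(K_\Delta+\xi)^{-1}\xi K_\Delta^{-1}.
$$
The last term lies between $0$ and $CK_\Delta^{-1}\xi^2K_\Delta^{-1}$. The complementary event is exponentially unlikely, by (22) and $n\ge C_0^2\ell$, and $\varphi'$ grows linearly. Consequently
$$
-E\varphi'(K_\Delta+\xi)=\Sigma_0-\Sigma_0\Delta\Sigma_0+R_1(\Delta)+R_2(\Delta),
$$
where
$$
R_1(\Delta)=\Sigma_0\Delta K_\Delta^{-1}\Delta\Sigma_0,\qquad\|R_2(\Delta)\|\le C/n .
$$
Put $\Delta_1=-H^{-1}PW$. The matrix $K_\Delta$ is the critical point if $\Delta$ is a fixed point of the continuous map
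$$
\mathcal T(\Delta)=\Delta_1+H^{-1}P\{R_1(\Delta)+R_2(\Delta)-(\tilde S-S)\}.
$$

We have $0\preceq R_1(\Delta)\preceq C\Sigma_0\Delta^2\Sigma_0$. By sparsity, $\Delta^2\preceq\operatorname{diag}(t_1,\dots,t_p)$, where $t_j$ is the sum of the squared entries of $\Delta$ in row $j$ and in the rows of its neighbours. Hence
$$
R_1(\Delta)_{ii}\le C\sum_j(\Sigma_0)_{ij}^2\,t_j .
$$
The matrix with entries $(\Sigma_0)_{ij}^2$ has row and column sums at most $M^2$, so it is bounded on $\ell_q$. The off-diagonal entries of $R_1(\Delta)$ are controlled by its diagonal. With (6), this gives
$$
|PR_1(\Delta)|_q\le C|\Delta|_{2q}^2\le C(p^{1/q}\eta^2+|\Delta-\Delta_1|_q^2).
$$
The other two terms in braces contribute at most $Cp^{1/q}/n$. Assumption 2 now yields
$$
|\mathcal T(\Delta)-\Delta_1|_q\le C(p^{1/q}\eta^2+|\Delta-\Delta_1|_q^2).
$$

Since $p^{1/q}\eta^2\le\varepsilon$ is small, $\mathcal T$ maps the ball $\{|\Delta-\Delta_1|_q\le2Cp^{1/q}\eta^2\}$ into itself. On this ball $\|\Delta\|\le C\varepsilon\le1/(4M)$. Brouwer's theorem provides a fixed point, which must be $EK^*-K_0$. □

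*Proof of Proposition 1.* The eigenvalues of $H$ lie in $[M^{-2},M^2]$, which settles the case $q=2$.

Suppose that $G_0$ is decomposable. The precision matrix is the sum, over the cliques, of the inverses of the marginal covariance matrices bordered with zeros, minus the same sum over the separators (Lauritzen, 1996, Ch. 5). Differentiating this identity expresses $H^{-1}X$ as a signed sum of matrices
$$
\{(\Sigma_0)_{\Gamma\Gamma}\}^{-1}X_{\Gamma\Gamma}\{(\Sigma_0)_{\Gamma\Gamma}\}^{-1},
$$
where $\Gamma$ runs over the cliques and separators. These sets have at most $d+1$ elements. Each vertex belongs to a number of them that is bounded in terms of $d$. Thus $H^{-1}$ is bounded for $|\cdot|_\infty$.

For graphs of polynomial growth we use the standard argument for inverses of localised matrices; see Jaffard (1990). The series $\Sigma_0=M^{-1}\sum_{s\ge0}(I-K_0/M)^s$ shows that the entries of $\Sigma_0$ decay exponentially in the graph distance. The same is true of the entries of $H$, in the orthonormal basis indexed by the vertices and edges of $G_0$.

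Work within one connected component, and fix a basis element $b$. Conjugate $H$ by the diagonal matrix with entries $\exp\{\tau\operatorname{dist}(\cdot,b)\}$. By polynomial growth and the Schur test, this changes $H$ by an operator of norm $O(\tau)$, uniformly in $b$ and $p$. For a small fixed $\tau$, the conjugated operator therefore has a bounded inverse. It follows that the entries of $H^{-1}$ decay exponentially, and polynomial growth makes its absolute row sums uniformly bounded. □
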